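# Near-Optimal Variable Selection for Dependent Inputs by Gradual Drop and Relearn

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drop and relearn importance measures, such as the MMD importance of Distributional Random Forest, are designed to find a few inputs that predict the output as well as possible. We give a polynomial-time algorithm that provably approximates this goal, with strongly dependent inputs and no assumption on the conditional output distribution. Suppose that the inputs have a Gaussian copula whose correlation matrix has smallest eigenvalue $\lambda$. Given a fitted model and the distribution of each input conditional on the others, the algorithm returns $O(s/(\lambda\varepsilon^4))$ variables. Their MMD loss is within a factor $1+\varepsilon$ of that of the best $s$ variables, up to the error of the model and a chosen additive tolerance. The size bound involves neither the dimension nor the largest eigenvalue, and the order $s/\lambda$ is optimal under the Small-Set Expansion Hypothesis. The result extends to log-concave and to weakly dependent discrete inputs. Its main ingredient is an Efron–Stein inequality that remains dimension-free under strong correlation.

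## 1 INTRODUCTION

**Context and Objectives.** Distributional Random Forest (DRF) estimates the distribution of an output $Y$ given inputs $X=(X^{(1)},\dots,X^{(p)})$ (Ćevid et al., 2022). Building on Da Veiga (2021), Bénard et al. (2024) define the importance of an input as the change in this distribution, measured by the Maximum Mean Discrepancy (MMD), when the input is dropped and the forest relearned. They prove that their estimate is consistent. Their purpose is the prediction objective of Genuer et al. (2010): to select few variables while losing little accuracy. In other words, they seek a small set $S$ with a small value of
$$
\ell(S)^2=\mathbb E\big[\mathrm{MMD}^2(\mathbb P_{Y\mid X},\mathbb P_{Y\mid X^{(S)}})\big].
$$
They use recursive feature elimination (RFE; Guyon et al., 2002), and evaluate it by summing this loss along the elimination path. Total Sobol indices serve the same purpose in regression (Hart and Gremaud, 2018; Bénard et al., 2022; Huang and Joseph, 2024).

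Consistency of the importance values does not tell us how good the selected set is. The natural benchmark is
$$
\ell_s=\min_{|T|\le s}\ell(T),
$$
and exhaustive search needs $\binom ps$ refits to reach it. We ask whether an importance measure can compete with $\ell_s$ at polynomial cost, for every model and with dependent inputs.

Existing guarantees restrict either the model or the dependence. In linear regression, efficient algorithms compete with the best $s$ variables by using more variables, with an overhead given by an inverse eigenvalue or a restricted condition number (Natarajan, 1995; Axiotis and Sviridenko, 2021). Lin et al. (2026) show that the dependence on the condition number is necessary under the Small-Set Expansion Hypothesis. Nonparametric forward selection recovers a sufficient set if every insufficient set can be substantially improved by a single variable (Azadkia and Chatterjee, 2021; Huang et al., 2022). This condition excludes pure interactions.

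Arbitrary functions are handled in tolerant junta testing, for independent uniform bits (Blais et al., 2019; De et al., 2019; Iyer et al., 2021). The closest work is that of Iyer et al. (2021). They sample $O(s/\varepsilon^2)$ variables one at a time according to normalized influences, which are the Shapley effects of that setting, and compete with the best $s$ variables up to an additive error $\varepsilon$. Their number of queries does not depend on $p$, but their analysis relies on independence through the Fourier expansion.

**Motivating example.** RFE can be far from optimal even with exact importance values. Take independent standard Gaussian inputs, let $\psi_j=\mathrm{sign}(X^{(j)})$, and let $Y$ be binary with
$$
\mathbb P(Y=1\mid X)=\frac12+\frac1{2(s+2)}\Big(\sum_{j\le s}\psi_j+\sqrt2\prod_{j>s}\psi_j\Big).
$$
For any characteristic kernel, $\ell(S)^2$ is proportional to
$$
|\{1,\dots,s\}\setminus S|+2\cdot\mathbb 1\big(\{s+1,\dots,p\}\not\subseteq S\big).
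$$
RFE therefore eliminates the first $s$ variables first. Every set of at most $p-s$ variables on its path has squared loss at least $(s/2)\,\ell_s^2$. For $s=\lfloor\sqrt p\rfloor$, its cumulated loss exceeds the optimum by a factor of order $\sqrt p$. Sampling by Shapley effects handles this example, but fails with correlated inputs, as Section 4 shows.

**Contributions.** In Section 2, we define an importance measure by dropping all variables gradually and accumulating their MMD importance along the way. In Section 3, we prove that sampling from this measure selects a set $R$ with
$$
|R|\le \frac{11\,s}{\lambda\varepsilon^4},\qquad \ell(R)\le(1+4\varepsilon)\,\ell_s+\delta,
$$
for every Gaussian copula and every conditional output distribution. The cost is polynomial in $p$, $1/\lambda$, $1/\varepsilon$ and $1/\delta$. To our knowledge, this is the first polynomial-time guarantee of this kind that allows both arbitrary interactions and strongly dependent inputs. It follows from two inequalities for total Sobol indices, which we also establish for non-Gaussian inputs. We then derive a single ranking whose cumulated loss is within a factor $O(1/\lambda)$ of the optimum, and show that the order $s/\lambda$ cannot be improved. Section 4 gives examples, and the Appendix contains all proofs.

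## 2 DRF VARIABLE SELECTION

Let $k$ be a continuous kernel with $k(y,y)\le1$ and separable reproducing kernel Hilbert space $\mathcal H$. Write $\mu(x)=\mathbb E[k(Y,\cdot)\mid X=x]$ and $[p]=\{1,\dots,p\}$. For square-integrable $\mathcal H$-valued functions, set $\langle g,h\rangle=\mathbb E\langle g(X),h(X)\rangle_{\mathcal H}$, with norm $\|\cdot\|$. We use the orthogonal projections
$$
P_Sg=\mathbb E[g(X)\mid X^{(S)}],\qquad P_{-j}=P_{[p]\setminus\{j\}},\qquad Q_j=\mathrm{Id}-P_{-j}.
$$
Then $\ell(S)=\|\mu-P_S\mu\|$, and the importance of Bénard et al. (2024) is $\mathrm I^{(j)}=\|Q_j\mu\|^2/\ell(\emptyset)^2$. The only property of $\mu$ that we use is $\|\mu(x)\|_{\mathcal H}\le1$. Our results therefore also apply to bounded regression functions and classical Sobol indices.

The algorithm takes a target size $s\in[p]$ and tolerances $\varepsilon\in(0,1/8]$ and $\delta\in(0,1]$. It also takes weights $\omega_j\ge1$ and constants $a\ge0$, $b\ge1$, which describe the input distribution and are specified in Section 3. Set
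$$
W=\sum_{j=1}^p\omega_j,\quad \zeta=\frac{\delta^2}{200\,W\sqrt{bs}},\quad \eta=\frac\zeta W,\quad M=\frac{bs}{\varepsilon^2},\quad m=\frac{5M}{\varepsilon^2},\quad K=\Big\lceil\frac{20(1+a)s}{\varepsilon}\Big\rceil .
$$

**Theoretical importance measure.** Let $S\subsetneq[p]$ be the set of variables already selected, and start from $g_0=\mu$. At step $i$, take any numbers $d_{ij}$, for $j\notin S$, such that
$$
\|Q_jg_i\|+\zeta\le d_{ij}\le\|Q_jg_i\|+3\zeta. \tag{1}
$$
Then move $g_i$ slightly towards each of its relearned versions $P_{-j}g_i$:
$$
g_{i+1}=g_i-\eta\,\xi_i,\qquad \xi_i=\sum_{j\notin S}\frac{\omega_j}{d_{ij}}\,Q_jg_i. \tag{2}
$$
Let $D_i=2\eta\sum_{i'<i}\sum_{j\notin S}\omega_jd_{i'j}$, and stop at the first $t\ge1$ such that $D_t\le M(t\eta)^2$. We will see that $t\le1/\eta$. The *cumulated importance* of a variable $j\notin S$, and the total importance, are
$$
\phi_j=2\eta\,\omega_j\sum_{i<t}d_{ij},\qquad D=\sum_{j\notin S}\phi_j=D_t .
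$$

Recursion (2) discretizes the gradient flow of $g\mapsto\sum_{j\notin S}\omega_j\|Q_jg\|$. For a linear function of standardized Gaussian inputs, with the weights of Section 3, this functional is the sum of the absolute coefficients of the unselected variables. Rosasco et al. (2013) use a derivative-based analogue as a penalty.

**Selection algorithm.** If $p<K$, return $R=[p]$. Otherwise, proceed in two stages.

1. Start from $S=\emptyset$ and perform $K$ rounds. In each round, compute and record $(S,\phi,D)$. Then draw one variable $j\notin S$ with probability $\phi_j/D$, and add it to $S$.
2. Take the recorded triple $(S,\phi,D)$ with the smallest $D$. Return the set $R$ that contains $S$, and contains each $j\notin S$ independently with probability $\min(1,m\phi_j/D)$.

The first stage follows the sequential sampling idea of Iyer et al. (2021), and collects variables that cannot be replaced. The second stage handles signal spread over many correlated variables. It is a nonlinear form of Maurey's sampling method (Pisier, 1981).

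**Variable importance estimate.** By (1), the numbers $\eta\omega_j/d_{ij}$, $j\notin S$, sum to at most one. Hence (2) is a Markov transition. We call *move $i$* the following operation on a point $x$: pick $j\notin S$ with probability $\eta\omega_j/d_{ij}$ and redraw $x^{(j)}$ from the distribution $\nu_j(\cdot\mid x)$ of $X^{(j)}$ given $X^{(-j)}=x^{(-j)}$. With the remaining probability, leave $x$ unchanged. Then $g_i(x)$ is the expected value of $\mu$ after applying moves $i-1,\dots,0$ to $x$, in this order.

Draw $X$, and obtain $X'$ by redrawing its $j$-th coordinate from $\nu_j$. Apply these moves independently twice to $X$ and once to $X'$, with results $V_1,V_2,V_3$. Then
$$
\mathbb E\langle\mu(V_1),\mu(V_2)-\mu(V_3)\rangle_{\mathcal H}=\|g_i\|^2-\langle g_i,P_{-j}g_i\rangle=\|Q_jg_i\|^2. \tag{3}
$$
We average $n_0=\lceil32\zeta^{-4}\log(24Kp/\eta)\rceil$ independent replicates to get $\hat v$, and set $d_{ij}=\sqrt{\max(\hat v,0)}+2\zeta$.

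With data, $\mu$ is replaced by a DRF estimate $\hat\mu$, and $\nu_j$ by an estimate $\hat\nu_j$. Each inner product then takes the form $\mathbf w(x)^\top\mathbf K\mathbf w(x')$, with the forest weights $\mathbf w$ and the kernel matrix $\mathbf K$. The whole algorithm thus fits $p+1$ models.

## 3 THEORETICAL PROPERTIES

The analysis uses two inequalities, required for every square-integrable $g$. Both are properties of the input distribution alone.

**(I1)** For all $T\subseteq J\subseteq[p]$,
$$
\sum_{j\in T}\omega_j\|Q_jP_Jg\|\le(1+a)\sum_{j\in T}\omega_j\|Q_jg\|+\sqrt{b|T|}\;\|g-P_Jg\| .
$$

**(I2)** If a random set $R$ contains each $j$ independently with probability $q_j\in(0,1]$, then
$$
\mathbb E_R\|g-P_Rg\|^2\le2\sum_{j:\,q_j<1}\frac{\omega_j^2}{q_j}\|Q_jg\|^2 .
$$

Dropping variables can increase the importance of those that remain, and (I1) bounds this effect by the accuracy lost. Inequality (I2) bounds the joint loss of many variables by their individual importances. The ordinary Efron–Stein inequality does this too, but for dependent inputs its constant grows with the condition number (Amit, 1996; Ascolani et al., 2024). For equicorrelated Gaussian inputs, that constant is of order $p$. Keeping a random set of variables removes this growth.

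**Input distributions.** Our main assumption is the following.

**(D1)** $X^{(j)}=F_j(Z^{(j)})$ for injective Borel maps $F_j$. The vector $Z$ has density $e^{-U}$ on $\mathbb R^p$, where $U$ is smooth and
$$
\Sigma^{-1}\preceq\nabla^2U\preceq\lambda^{-1}\mathrm{Id}
$$
for some positive definite matrix $\Sigma$ with diagonal entries at most one.

**Theorem 1.** *Assume (D1), and choose positive $\omega_j$ and $\kappa$ such that $\omega_j^2/\kappa^2\le\partial_{jj}U\le\omega_j^2$ everywhere. Then $\omega_j\ge1$, and (I1) and (I2) hold with $a=\kappa$ and $b=\kappa^2/\lambda$.*

The choice $\omega_j=\kappa=\lambda^{-1/2}$ is always valid. For a Gaussian copula with continuous marginals and correlation matrix $\Sigma$, we take $\lambda=\lambda_{\min}(\Sigma)$ and $\omega_j^2=(\Sigma^{-1})_{jj}$, the variance inflation factor. This gives $\kappa=1$, $a=1$ and $b=1/\lambda$.

Theorem 1 also gives a guarantee for the original importance measure. For any $m'>0$, keep each variable with probability $m'\omega_j\sqrt{\mathrm I^{(j)}}/\sum_{j'}\omega_{j'}\sqrt{\mathrm I^{(j')}}$, capped at one. The resulting set has expected size at most $m'$, and
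$$
\frac{\mathbb E[\ell(R)^2]}{\ell(\emptyset)^2}\le\frac2{m'}\Big(\sum_j\omega_j\sqrt{\mathrm I^{(j)}}\Big)^2 .
$$

A second assumption covers discrete inputs and distributions that are not log-concave.

**(D2)** For some $\gamma\ge1$, we have $\|g-P_Jg\|^2\le\gamma\sum_{j\notin J}\|Q_jg\|^2$ for all $g$ and $J$. Moreover, there is a nonnegative matrix $(c_{jj'})$ of operator norm at most $\beta$ such that $\chi^2\big(\nu_j(\cdot\mid x')\,\|\,\nu_j(\cdot\mid x)\big)\le c_{jj'}^2$ whenever $x$ and $x'$ differ only in coordinate $j'$.

Independent inputs satisfy (D2) with $\gamma=1$ and $\beta=0$. For finitely valued inputs, $\beta<2$ implies Dobrushin's condition, and the first part of (D2) then holds with $\gamma=(1-\beta/2)^{-1}$ (Wu, 2006).

**Proposition 1.** *Under (D2), (I1) and (I2) hold with $\omega_j=\sqrt\gamma$, $a=0$ and $b=\max(1,\gamma^2\beta^2/2)$.*

**Near-optimal selection.** The next two propositions give the two properties of the cumulated importance that we need. If $D$ is large, every good set carries a sizeable share of it. If $D$ is small, the second stage has a small loss. Both statements hold for every $S\subsetneq[p]$.

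**Proposition 2.** *Assume (I1) and (1). Then $t\le1/\eta$, and every set $T$ with $|T|\le s$ satisfies*
$$
(1-\varepsilon)\sqrt D\le\Big(\ell(T)^2+(1+a)\sum_{j\in T\setminus S}\phi_j\Big)^{1/2}+\frac\delta3 .
$$

**Proposition 3.** *Assume (I2) and (1), and draw $R$ from $(S,\phi,D)$ as in the second stage. Then $\ell(R)\le(1+\varepsilon)\sqrt D$ with probability at least $9/10$.*

Together, they give our main result.

**Theorem 2.** *Assume (I1), (I2) and (1). For every conditional distribution of $Y$ given $X$, with probability at least $3/4$,*
$$
|R|\le\Big(\frac{20(1+a)}{\varepsilon}+\frac{10\,b}{\varepsilon^4}\Big)s
\qquad\text{and}\qquad
\ell(R)\le(1+4\varepsilon)\,\ell_s+\delta .
$$
*In particular, $|R|\le 11s/(\lambda\varepsilon^4)$ for a Gaussian copula, and $|R|\le 11s/(\lambda^2\varepsilon^4)$ under (D1).*

The guarantee is stable under bounded changes of density. Suppose that the input distribution has a density between $c_1$ and $c_2$ with respect to a reference distribution satisfying (I1) and (I2). Since $\ell(S)^2=\min_h\mathbb E\|\mu(X)-h(X^{(S)})\|_{\mathcal H}^2$, running the algorithm under the reference distribution gives
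$$
\ell(R)\le\sqrt{c_2/c_1}\,(1+4\varepsilon)\ell_s+\sqrt{c_2}\,\delta.
$$
With the uniform reference distribution, this covers the inputs considered by Bénard et al. (2024). We can also bound their evaluation score, the cumulated loss.

**Corollary 1.** *Under the assumptions of Theorem 2, $O(\log p)$ runs of the algorithm produce a ranking of the variables whose initial segments $R_n$, $|R_n|=n$, satisfy*
$$
\mathbb E\sum_{n=0}^{p}\ell(R_n)^2\le C_0\,(a+b)\Big(\sum_{n=0}^p\ell_n^2+p\,\delta^2\Big),
$$
*where $C_0$ is a universal constant.*

**Fitted models.** We now account for estimation and Monte Carlo errors. The estimates $\hat\mu$ and $\hat\nu_j$ are held fixed, and the replicates in (3) start from fresh unlabeled observations of $X$.

**Theorem 3.** *Assume (I1) and (I2). Suppose that $\|\hat\mu(x)\|_{\mathcal H}\le1$ for all $x$, and that*
$$
\mathbb E\big[\mathrm{TV}\big(\hat\nu_j(\cdot\mid X),\nu_j(\cdot\mid X)\big)\big]\le\eta\zeta^2/32\quad\text{for all } j.
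$$
*With probability at least $2/3$, the algorithm run with these estimates satisfies the size bound of Theorem 2 and*
$$
\ell(R)\le(1+4\varepsilon)\,\ell_s+\delta+\tfrac52\|\hat\mu-\mu\| .
$$
*The number of observations of $X$, draws from $\hat\nu_j$, inner products and arithmetic operations is polynomial in $p,W,a,b,1/\varepsilon$ and $1/\delta$.*

Under (D1), with the choices above, the cost is polynomial in $p$, $1/\lambda$, $1/\varepsilon$ and $1/\delta$. The degree does not depend on $s$. For Gaussian inputs, least squares estimates $\nu_j$ to the required accuracy from polynomially many unlabeled observations. Labeled data enter only through the error of the full model, which is not amplified by any function of $p$, $s$ or $\lambda$.

**Optimality.** We use the Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) in its randomized form for weighted regular graphs.

**(SSE)** For every $\rho>0$, no randomized polynomial-time algorithm, given a rational symmetric stochastic matrix $A$ and an integer $s$, distinguishes the following two cases with probability $2/3$:

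* some set $T$ of size $s$ has $\mathbf 1_T^\top A\mathbf 1_T\ge(1-\rho)s$;
* every set $T$ of size $s$ has $\mathbf 1_T^\top A\mathbf 1_T\le\rho s$.

**Proposition 4.** *Assume (SSE). Fix $C\ge1$ and a rational $\lambda\in(0,1/(200C^2)]$, and let $k(y,y')=e^{-(y-y')^2/2}$. Consider explicitly given Gaussian vectors $(X,Y)$ whose input correlation matrix has smallest eigenvalue at least $\lambda$. No algorithm with running time polynomial in the instance size and $1/\delta$ returns, with probability $2/3$ on every such instance, a set $R$ with*
$$
|R|\le\frac{s}{200\,C^2\lambda}\qquad\text{and}\qquad\ell(R)\le C\ell_s+\delta .
$$

This is a version, for multiplicative MMD error, of the barrier of Lin et al. (2026), who also pass from expansion at one size to supports of other sizes. Thus, for Gaussian copulas and fixed $\varepsilon$, the number of variables needed in polynomial time is of order exactly $s/\lambda$. The hard instances are linear, so arbitrary interactions cost at most a constant factor in this number.

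## 4 EXAMPLES

**Correlated Gaussian inputs.** In the first simulation of Bénard et al. (2024), all correlations equal $0.5$, except for one equal to $0.9$. In every dimension, this matrix has smallest eigenvalue $0.1$ and largest eigenvalue at least $p/2$. A bound based on the condition number is therefore uninformative, whereas Theorem 2 selects $O(s)$ variables. More generally, in a standardized Gaussian factor model, $\lambda$ is at least the smallest idiosyncratic variance, whatever the number of factors and the loadings.

**Many weak proxies.** Let $Y,E_1,\dots,E_p$ be independent standard Gaussian variables. Set $X^{(1)}=Y+E_1$, and $X^{(j)}=\alpha Y+E_j$ for $j\ge2$, with $\alpha^2=p^{-1/3}$. Here $\lambda\ge1/2$, and $X^{(1)}$ alone halves the variance of $Y$.

After $n$ other variables, adding $X^{(1)}$ reduces this variance by at most $(1+\alpha^2n)^{-2}$. Its Shapley effect is thus $O(p^{-2/3})$, also conditionally on $o(p^{1/3})$ other variables. By (10) in the Appendix, the same holds for MMD-based Shapley effects with the Gaussian kernel. Hence, with probability tending to one, $o(p^{1/3})$ sequential draws proportional to Shapley effects miss $X^{(1)}$ and explain a vanishing fraction of the signal. Theorem 2 competes with $X^{(1)}$ using a number of variables that does not depend on $p$.

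## 5 CONCLUSION

Accumulated along a gradual elimination path, drop and relearn importance approximates best subset selection for any conditional distribution, even with strongly dependent inputs. For Gaussian copulas, the number of selected variables has the best order achievable in polynomial time under (SSE). The contribution is theoretical: the constants and the degree of the polynomial are large, and we have not run experiments. Reducing this cost, and finding the correct dependence on $\varepsilon$, are natural next steps.

## APPENDIX: PROOFS

We use two classical results. Marginals of log-concave densities are log-concave (Prékopa, 1973). If a density $e^{-V}$ satisfies $\nabla^2V\succeq B\succ0$, then $\mathrm{Var}(u)\le\mathbb E[\nabla u^\top B^{-1}\nabla u]$ for every square-integrable $C^1$ function $u$ (Brascamp and Lieb, 1976). Inequalities between sums of squared norms extend from real to $\mathcal H$-valued functions by summing over an orthonormal basis.

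### Proof of Theorem 1

The maps $F_j$ do not change the conditional expectations, so we may assume $X=Z$. We have $\omega_j^2\ge(\Sigma^{-1})_{jj}\ge1/\Sigma_{jj}\ge1$.

**Inequality (I1).** The case $J=[p]$ is trivial. By density, we may assume that $g$ is bounded. Let $e^{-V}$ be the density of $Z^{(J)}$, and put $\sigma_j=\partial_jU-\partial_jV$ for $j\in J$. The function $U$ grows quadratically and has a bounded Hessian, so we may differentiate under the integral sign. This gives
$$
P_J\sigma=0,\qquad \nabla^2V=P_J(\nabla^2_{JJ}U)-P_J(\sigma\sigma^\top).
$$
Since $V$ is convex,
$$
P_J(\sigma\sigma^\top)\preceq\lambda^{-1}\mathrm{Id},\qquad P_J(\sigma_j^2)\le\omega_j^2. \tag{4}
$$

Fix $j\in J$, and write $r=g-P_Jg$ and $\psi=P_{-j}g=g-Q_jg$. The function $\psi$ does not depend on $z^{(j)}$. Thus $P_J\psi$ depends on $z^{(j)}$ only through the conditional density $e^{V-U}$, and
$$
\partial_jP_J\psi=-P_J(\psi\sigma_j)=P_J\big((Q_jg)\sigma_j\big)-P_J(r\sigma_j).
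$$
By (4) and the conditional Cauchy–Schwarz inequality, the first term on the right has norm at most $\omega_j\|Q_jg\|$. The Brascamp–Lieb inequality for $Z^{(j)}$ given $Z^{(-j)}$ yields $\omega_j\|Q_jP_J\psi\|\le\kappa\|\partial_jP_J\psi\|$. Also, $\|Q_jP_JQ_jg\|\le\|Q_jg\|$. Therefore
$$
\omega_j\|Q_jP_Jg\|\le(1+\kappa)\,\omega_j\|Q_jg\|+\kappa\|P_J(r\sigma_j)\| . \tag{5}
$$
For real $r$, (4) shows that the vector $c=P_J(r\sigma)$ satisfies
$$
|c|^2=P_J(r\,c^\top\sigma)\le (P_Jr^2)^{1/2}\,|c|/\sqrt\lambda.
$$
Hence $\sum_{j\in J}\|P_J(r\sigma_j)\|^2\le\|r\|^2/\lambda$, also for $\mathcal H$-valued $r$. Summing (5) over $j\in T$ and applying Cauchy–Schwarz proves (I1).

**Inequality (I2).** It suffices to treat real $g$. We may also assume that all $q_j<1$, by conditioning on the coordinates with $q_j=1$. Indeed, the conditional distribution satisfies (D1) with $\Sigma$ replaced by a Schur complement, whose diagonal entries are again at most one, and $\partial_{jj}U\le\omega_j^2$ still holds.

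On $C_c^\infty(\mathbb R^p)$, let $\partial_j^*=-\partial_j+\partial_jU$ be the adjoint of $\partial_j$, and define
$$
\mathcal L_j=\partial_j^*\partial_j,\qquad \mathcal L=\sum_jq_j^{-1}\mathcal L_j .
$$

*Claim 1. For $u\in C_c^\infty$, we have $\mathbb E_R\|u-P_Ru\|^2\le\langle u,\mathcal Lu\rangle$.*

*Proof.* Let $G\sim\mathcal N(0,\Sigma)$ and $\Sigma_{|R}=\mathrm{Cov}(G\mid G^{(R)})$. This matrix is the inverse of $(\Sigma^{-1})_{R^cR^c}$, padded with zeros. The Brascamp–Lieb inequality, conditional on $Z^{(R)}$, gives
$$
\|u-P_Ru\|^2\le\mathbb E[\nabla u^\top\Sigma_{|R}\nabla u].
$$
For Gaussian inputs, this is the subspace Poincaré inequality of Zahm et al. (2020). For a fixed vector $v$, the variable $\sum_{j\in R}v_jG^{(j)}/q_j$ is a predictor of $v^\top G$ based on $G^{(R)}$. The variables $1-\mathbb 1(j\in R)/q_j$ are independent and centered, so
$$
\mathbb E_R[v^\top\Sigma_{|R}v]\le\mathbb E\Big(\sum_jv_jG^{(j)}\Big(1-\frac{\mathbb 1(j\in R)}{q_j}\Big)\Big)^2=\sum_jv_j^2\Sigma_{jj}\frac{1-q_j}{q_j}\le\sum_j\frac{v_j^2}{q_j}.
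$$
Take $v=\nabla u(Z)$ and integrate. $\square$

*Claim 2. Let $u\in C_c^\infty$, $g=u+\mathcal Lu$, and $\mathcal E=\|\mathcal Lu\|^2+\langle u,\mathcal Lu\rangle$. Then $\mathcal E\le\sum_j\omega_j^2\|Q_jg\|^2/q_j$.*

*Proof.* The relation $\partial_j\partial_{j'}^*=\partial_{j'}^*\partial_j+\partial_{jj'}U$ gives Bochner's identity (Bakry et al., 2014),
$$
\langle\mathcal L_ju,\mathcal L_{j'}u\rangle=\|\partial_{jj'}u\|^2+\mathbb E[\partial_{jj'}U\,\partial_ju\,\partial_{j'}u].
$$
Summing with weights $(q_jq_{j'})^{-1}$ and using the convexity of $U$, we get $\|\mathcal Lu\|^2\ge\sum_jq_j^{-2}\|\partial_{jj}u\|^2$. Taking $j'=j$, we get $\|\mathcal L_ju\|^2\le\|\partial_{jj}u\|^2+\omega_j^2\|\partial_ju\|^2$. Since $q_j\le1\le\omega_j^2$, these bounds imply
$$
\sum_j\frac{\|\mathcal L_ju\|^2}{q_j\omega_j^2}\le\mathcal E .
$$
Integration by parts in $z^{(j)}$ shows that $P_{-j}\mathcal L_ju=0$. Consequently,
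$$
\mathcal E=\langle g,\mathcal Lu\rangle=\sum_j\frac{\langle Q_jg,\mathcal L_ju\rangle}{q_j}\le\Big(\sum_j\frac{\omega_j^2}{q_j}\|Q_jg\|^2\Big)^{1/2}\mathcal E^{1/2}. \qquad\square
$$

For $g=u+\mathcal Lu$, Claim 1 gives
$$
\mathbb E_R\|g-P_Rg\|^2\le2\|\mathcal Lu\|^2+2\,\mathbb E_R\|u-P_Ru\|^2\le2\mathcal E,
$$
and (I2) follows from Claim 2.

Both sides of (I2) are continuous on $L^2$, so it remains to check that such functions $g$ are dense. If $h$ is orthogonal to all of them, then $h+\mathcal Lh=0$ in the sense of distributions, and $h$ is smooth by elliptic regularity. Testing against $\chi^2h$, with $\chi\in C_c^\infty$, yields
$$
\|\chi h\|^2+\sum_jq_j^{-1}\|\partial_j(\chi h)\|^2=\sum_jq_j^{-1}\|h\,\partial_j\chi\|^2 .
$$
Letting $\chi\uparrow1$ with $\sup|\nabla\chi|\to0$ shows that $h=0$. $\blacksquare$

### Proof of Proposition 1

The first part of (D2) gives $\mathbb E_R\|g-P_Rg\|^2\le\gamma\sum_j(1-q_j)\|Q_jg\|^2$, which implies (I2).

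For (I1), let $h=P_Jg$ and $u=\sum_{j\in T}Q_jh/\|Q_jh\|$, omitting the terms with $Q_jh=0$. Then
$$
\sum_{j\in T}\|Q_jh\|=\langle u,h\rangle=\langle u,g\rangle-\langle u-P_Ju,g-h\rangle\le\sum_{j\in T}\|Q_jg\|+\|u-P_Ju\|\,\|g-h\| .
$$
Let $v_j^2=P_{-j}\big(\|Q_jh\|_{\mathcal H}^2\big)$, so that $\mathbb E[v_j^2]=\|Q_jh\|^2$. Suppose that $x$ and $x'$ differ only in a coordinate $j'\notin J$. The function $h$ does not depend on this coordinate, so Cauchy–Schwarz gives $\|P_{-j}h(x')-P_{-j}h(x)\|_{\mathcal H}\le c_{jj'}v_j(x)$. Hence
$$
\|u(x')-u(x)\|_{\mathcal H}\le\sum_{j\in T}c_{jj'}\frac{v_j(x)}{\|Q_jh\|}.
$$
If $X'$ is obtained from $X$ by redrawing coordinate $j'$, then $\|Q_{j'}u\|^2=\frac12\mathbb E\|u(X')-u(X)\|_{\mathcal H}^2$. Therefore
$$
\|u-P_Ju\|^2\le\gamma\sum_{j'\notin J}\|Q_{j'}u\|^2\le\gamma\beta^2|T|/2.
$$
Multiplying the first display by $\sqrt\gamma$ gives (I1). $\blacksquare$

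### Proof of Proposition 2

Write $\Delta_i=D_{i+1}-D_i=2\eta\sum_{j\notin S}\omega_jd_{ij}$. By (1),
$$
\|\xi_i\|\le W,\qquad|\langle\xi_i,h\rangle|\le\sum_{j\notin S}\omega_j\|Q_jh\|\quad\text{for all }h. \tag{6}
$$
If $d>0$, $x\ge0$ and $d-3\zeta\le x\le d$, then $d-6\zeta\le2x-d\le x^2/d\le d$. Applying this to $x=\|Q_jg_i\|$ and $d=d_{ij}$ gives
$$
\Delta_i-12\eta\zeta W\le2\eta\langle\xi_i,g_i\rangle\le\Delta_i. \tag{7}
$$

We first bound the stopping time. Since $\eta^2\|\xi_i\|^2\le\eta\zeta W$, we have $\|g_{i+1}\|^2\le\|g_i\|^2-\Delta_i+13\eta\zeta W$. For $i=\lfloor1/\eta\rfloor$, it follows that $D_i\le1+13\zeta W\le2$, while $M(i\eta)^2\ge16$. Hence $\tau:=t\eta\le1$. The definition of $t$ also gives
$$
M(\tau-\eta)^2\le D_{t-1}\le D\le M\tau^2. \tag{8}
$$

Now let $J=S\cup T$ and $r_i=g_i-P_Jg_i$. For $j\notin J$, we have $Q_jP_J=0$. Thus (6) and (I1), applied to $T\setminus S$, give
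$$
\langle\xi_i,P_Jg_i\rangle\le\sum_{j\in T\setminus S}\omega_j\|Q_jP_Jg_i\|\le(1+a)\sum_{j\in T\setminus S}\omega_jd_{ij}+\sqrt{bs}\,\|r_i\| .
$$
Moreover, $\|r_{i+1}\|^2\le\|r_i\|^2-2\eta\langle\xi_i,g_i-P_Jg_i\rangle+\eta\zeta W$. Combining these bounds with (7),
$$
\|r_{i+1}\|^2+\Delta_i\le\|r_i\|^2+2\eta(1+a)\sum_{j\in T\setminus S}\omega_jd_{ij}+2\eta\sqrt{bs}\,\|r_i\|+13\eta\zeta W. \tag{9}
$$
Define
$$
y_i=\ell(T)^2+(1+a)\sum_{j\in T\setminus S}\phi_j+13\zeta W+2\eta\sqrt{bs}\sum_{i'<i}\|r_{i'}\| .
$$
We have $\|r_0\|=\ell(J)\le\ell(T)$ and $\tau\le1$. Summing (9) therefore shows that $\|r_i\|^2+D_i\le y_i$ for all $i\le t$. In particular,
$$
y_{i+1}\le y_i+2\eta\sqrt{bs\,y_i}\le\big(\sqrt{y_i}+\eta\sqrt{bs}\big)^2,
$$
and so $\sqrt D\le\sqrt{y_t}\le\sqrt{y_0}+\tau\sqrt{bs}$.

Since $\sqrt{bs}=\varepsilon\sqrt M$, (8) gives $\tau\sqrt{bs}\le\varepsilon\sqrt D+\eta\sqrt{bs}$. The result follows, because
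$$
\sqrt{13\zeta W}+\eta\sqrt{bs}\le\big(\sqrt{13/200}+1/200\big)\delta\le\delta/3. \qquad\blacksquare
$$

### Proof of Proposition 3

Consider the average $\bar g=t^{-1}\sum_{i<t}g_i$. We first show that it is close to $\mu$. For $i<t$,
$$
\|\mu-g_i\|^2=\|g_0\|^2-\|g_i\|^2-2\eta\sum_{i'<i}\langle\xi_{i'},g_i\rangle .
$$
By (7), $\|g_0\|^2-\|g_i\|^2\le D_i$. By (6) and (1), $2\eta|\langle\xi_{i'},g_i\rangle|\le\Delta_i$ for every $i'<i$. Hence $\|\mu-g_i\|^2\le D_i+i\Delta_i$. By convexity,
$$
\|\mu-\bar g\|^2\le\frac1t\sum_{i<t}(D_i+i\Delta_i)=\frac1t\sum_{i<t}\big((t-1-i)+i\big)\Delta_i\le D .
$$

Next, (1) gives $\omega_j\|Q_j\bar g\|\le\phi_j/(2\tau)$, where $\tau=t\eta$. Apply (I2) with $q_j=1$ on $S$, and $q_j=\min(1,m\phi_j/D)>0$ elsewhere. The stopping rule gives $D\le M\tau^2$, so
$$
\mathbb E_R\|\bar g-P_R\bar g\|^2\le2\sum_{j\notin S}\frac{\phi_j^2}{4\tau^2}\cdot\frac{D}{m\phi_j}=\frac{D^2}{2m\tau^2}\le\frac{MD}{2m}=\frac{\varepsilon^2D}{10}.
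$$
By Markov's inequality, $\|\bar g-P_R\bar g\|\le\varepsilon\sqrt D$ with probability at least $9/10$. On this event,
$$
\ell(R)\le\|\mu-\bar g\|+\|\bar g-P_R\bar g\|\le(1+\varepsilon)\sqrt D. \qquad\blacksquare
$$

### Proof of Theorem 2

The case $p<K$ is immediate. Otherwise, fix $T$ with $|T|\le s$ and $\ell(T)=\ell_s$. Call a round *bad* if
$$
(1-2\varepsilon)\sqrt D>\ell_s+2\delta/3 .
$$
In a bad round, let $y=\big(\ell_s^2+(1+a)\sum_{j\in T\setminus S}\phi_j\big)^{1/2}$. Proposition 2 gives $y\ge(1-\varepsilon)\sqrt D-\delta/3$. This implies both $y-\ell_s\ge\varepsilon\sqrt D$ and $y\ge\sqrt D/2$. Hence
$$
(1+a)\sum_{j\in T\setminus S}\phi_j=(y-\ell_s)(y+\ell_s)\ge\varepsilon D/2 .
$$
Conditionally on everything before its draw, a bad round thus selects a new element of $T$ with probability at least $\varepsilon/(2(1+a))$. There are at most $s$ such selections. Taking expectations,
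$$
\frac{\varepsilon K}{2(1+a)}\,\mathbb P(\text{all rounds are bad})\le s,
$$
so this probability is at most $1/10$.

If some round is not bad, then neither is the round with the smallest $D$. Proposition 3 then gives, with conditional probability at least $9/10$,
$$
\ell(R)\le\frac{1+\varepsilon}{1-2\varepsilon}\Big(\ell_s+\frac{2\delta}3\Big)\le(1+4\varepsilon)\ell_s+\delta,
$$
where we used $\varepsilon\le1/8$.

Finally, $|S|\le K-1\le20(1+a)s/\varepsilon$. Given the first stage, $|R\setminus S|$ has mean and variance at most $m$. It therefore exceeds $2m=10bs/\varepsilon^4$ with probability at most $1/m<1/20$. The three failure probabilities sum to at most $1/4$. The two special cases follow from Theorem 1. $\blacksquare$

### Proof of Corollary 1

Take $\varepsilon=1/8$, and write the size bound of Theorem 2 as $cs$, where $c=O(a+b)$. Let $L=\lceil\log_2p\rceil$. For $0\le i<L$, let block $i$ be the union of two independent outputs with $s=2^i$, discarding any output larger than $c2^i$. Let block $L$ be $[p]$. Rank the variables in order of first appearance in these blocks.

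Let $\Lambda_i$ be the squared loss of the union of the blocks before block $i$. Block $i$ has at most $2c\,2^i$ elements, so
$$
\sum_{n=0}^p\ell(R_n)^2\le2c\sum_{i=0}^L2^i\Lambda_i.
$$
Both runs in a block fail with probability at most $1/16$, independently of the earlier blocks. Hence, for $i<L$,
$$
\mathbb E\Lambda_{i+1}\le5\ell_{2^i}^2+2\delta^2+\mathbb E\Lambda_i/16 .
$$
Multiply by $2^{i+1}$, sum over $i<L$, and absorb the last term into the left side. The result follows from $\Lambda_0=\ell_0^2$, $\sum_{i<L}2^i\ell_{2^i}^2\le2\sum_{n=1}^p\ell_n^2$ and $\sum_{i<L}2^i\le2p$. $\blacksquare$

### Proof of Theorem 3

Define $g_i$ by (2) with $g_0=\hat\mu$, the exact operators $Q_j$, and the computed numbers $d_{ij}$. These numbers are always at least $2\zeta$, so the moves are well defined. We abort any round that lasts more than $1/\eta$ steps. By Proposition 2, this does not happen while (1) holds.

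Condition on the past, and consider one replicate of (3). It takes values in $[-2,2]$ and uses at most $4/\eta$ moves or redraws. With the exact distributions $\nu_j$, each of them starts from a point distributed as $X$. A step-by-step maximal coupling therefore makes the exact and estimated replicates coincide, except with probability at most $(4/\eta)(\eta\zeta^2/32)=\zeta^2/8$. The bias of a replicate is thus at most $\zeta^2/2$. By Hoeffding's inequality,
$$
\mathbb P\big(|\hat v-\|Q_jg_i\|^2|>\zeta^2\big)\le2e^{-n_0\zeta^4/32}\le\frac{\eta}{12Kp}.
$$
Outside this event, $d_{ij}$ satisfies (1). There are at most $Kp/\eta$ estimates. With probability at least $11/12$, the run therefore coincides with an ideal run in which any value violating (1) is corrected.

Theorem 2 applies to the ideal run, with $\hat\mu$ in place of $\mu$. Its conclusion thus holds for the actual run with probability at least $3/4-1/12=2/3$. For every set of variables, the losses for $\mu$ and $\hat\mu$ differ by at most $\|\hat\mu-\mu\|$. This adds $(2+4\varepsilon)\|\hat\mu-\mu\|\le\frac52\|\hat\mu-\mu\|$ to the bound.

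The algorithm uses at most $Kpn_0/\eta$ replicates of at most $4/\eta$ moves each, which gives the stated cost. $\blacksquare$

### Proof of Proposition 4

Set $\theta=3\lambda$, $B=1/(200C^2\lambda)\ge1$ and $\rho=\theta/(2B)$. Take an instance $(A,s)$ of (SSE), where we may assume $s\ge2$. Define
$$
Y\sim\mathcal N(0,1),\qquad X=Y\mathbf 1+E,\qquad E\sim\mathcal N(0,\Gamma),\qquad\Gamma=(1+\theta)\mathrm{Id}-A,
$$
with $E$ independent of $Y$. We have $\mathrm{Cov}(X)\succeq\theta\,\mathrm{Id}$, and all input variances are at most $3$. The correlation matrix therefore has smallest eigenvalue at least $\lambda$.

Given $X^{(S)}$, the output is Gaussian with variance
$$
v_S=\frac1{1+\mathcal I(S)},\qquad \mathcal I(S)=\mathbf 1^\top\Gamma_{SS}^{-1}\mathbf 1.
$$
Thus $\|P_S\mu\|^2=(1+2v_S)^{-1/2}$. Since $\ell(S)^2=\|\mu\|^2-\|P_S\mu\|^2$, the mean value theorem gives
$$
\tfrac16\,(v_S-v_{[p]})\le\ell(S)^2\le v_S-v_{[p]} , \tag{10}
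$$
and the same bounds hold for the increment between any two nested sets. Also, $\Gamma\mathbf 1=\theta\mathbf 1$, so $v_{[p]}\le\theta/p\le\theta/s$.

In the first case of (SSE), Cauchy–Schwarz gives
$$
\mathcal I(T)\ge\frac{s^2}{\mathbf 1_T^\top\Gamma\mathbf 1_T}\ge\frac s{\theta+\rho}\ge\frac{s}{2\theta}.
$$
Hence $\ell_s^2\le2\theta/s$. With $\delta=\theta/(4s)$, the supposed algorithm returns a set with $|R|\le Bs$ and $\ell(R)<1.7\,C\sqrt{\theta/s}$.

In the second case, every set $R$ with $|R|\le Bs$ satisfies $\mathbf 1_R^\top A\mathbf 1_R\le2B^2\rho s=B\theta s$. If $|R|\le s$, this follows by enlarging $R$ to size $s$. Otherwise, it follows by averaging over a uniform $s$-subset of $R$, which contains any given pair with probability at least $1/(2B^2)$. The matrix $A_{RR}$ is substochastic, so $\mathbf 1^\top A_{RR}^i\mathbf 1\le\mathbf 1^\top A_{RR}\mathbf 1$ for $i\ge1$. Therefore
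$$
\mathcal I(R)=\sum_{i\ge0}\frac{\mathbf 1^\top A_{RR}^i\mathbf 1}{(1+\theta)^{i+1}}\le|R|+\frac{\mathbf 1_R^\top A\mathbf 1_R}{\theta}\le2Bs .
$$
It follows that $v_R\ge1/(3Bs)\ge22C^2\theta/s$, and (10) gives $\ell(R)>1.8\,C\sqrt{\theta/s}$.

The size and the loss of the returned set can be evaluated in polynomial time. They distinguish the two cases, which contradicts (SSE). $\blacksquare$
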